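# One Arm per Round Is Enough: A Short Proof of the GCB-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian Process combinatorial bandit, the arms form $C$ subsets, each with expected payoffs drawn from a Gaussian Process, and the learner pulls several arms in each of $N$ rounds. The main theorem of Accabi et al. (2018) bounds, with high probability, the pseudo-regret of their algorithm GCB-UCB in this setting. We give a short, self-contained proof that keeps one arm per round and applies Markov's inequality once. It covers randomized approximation oracles, avoids an invalid step of the original argument, and improves the stated bound by a factor of at least $\sqrt{C}$. We also show that the companion high-probability claim for the sampling variant GCB-TS is false.

## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly selects a feasible set of arms, called a *super-arm*, and observes the payoff of each of its members (Chen et al., 2013). When the arms are many, a Gaussian Process (GP) prior lets one observation inform the learner about several of them. Accabi et al. (2018) introduced this GP-CMAB setting, together with the algorithms GCB-UCB and GCB-TS. Their Theorem 1 bounds the pseudo-regret of GCB-UCB in terms of the information gain.

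Two features separate this theorem from the single-arm analysis of Srinivas et al. (2010). First, the arms of a super-arm are observed together, whereas the information gain controls variances that are updated after every observation. Later analyses bridge this gap with an eigenvalue inequality for the covariance matrix of each super-arm (Nika et al., 2025; Sandberg et al., 2025). Second, the oracle is randomized and the pseudo-regret is an average over runs. Runs in which a confidence interval fails therefore cannot simply be discarded.

In the present paper, we handle each feature with one observation. The cost of a round is controlled by the most uncertain arm pulled in it, so the analysis can ignore all the other pulls. Moreover, the total amount by which the confidence intervals fail enters the regret linearly, so it can be averaged and bounded by Markov's inequality. The resulting proof needs no eigenvalue estimate, no confidence event, no union bound over pull counts, and no splitting of the regret among the subsets.

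## 2. The GP-CMAB Setting

A set $\mathcal D$ of $M$ arms is partitioned into nonempty subsets $\mathcal D_1,\dots,\mathcal D_C$ of sizes $M_1,\dots,M_C$. The expected payoffs form a vector $\mu\in\mathbb R^{\mathcal D}$. Its restrictions to the subsets are independent centered GPs with kernels $k_i\le 1$.

At round $t\in\{1,\dots,N\}$, the learner selects $S_t\in\mathcal S\subseteq 2^{\mathcal D}$ and observes $y_t(a)=\mu(a)+\varepsilon_t(a)$ for $a\in S_t$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\mu$. The reward is $f(S_t,\{y_t(a)\}_{a\in S_t})$. For $x\in\mathbb R^{\mathcal D}$, write

$$r_x(S):=\mathbb E\, f\big(S,\{x(a)+\varepsilon_1(a)\}_{a\in S}\big),\qquad r^*_x:=\max_{S\in\mathcal S}r_x(S).$$

By definition, $r_x(S)$ depends only on the coordinates of $x$ in $S$.

**Assumption 1 (Monotonicity)** *If $x\le x'$ coordinatewise, then $r_x(S)\le r_{x'}(S)$ for every $S\in\mathcal S$.*

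**Assumption 2 (Lipschitz continuity)** *There is $\Lambda>0$ such that $|r_x(S)-r_{x'}(S)|\le\Lambda\|x-x'\|_\infty$ for all $x,x'$ and $S\in\mathcal S$.*

**Definition 1 (Approximation oracle)** *For $\alpha,\beta\in[0,1]$, an $(\alpha,\beta)$-approximation oracle maps $x$, using fresh randomness, to a super-arm satisfying $r_x(\mathsf{Oracle}(x))\ge\alpha r^*_x$ with probability at least $\beta$.*

When $\beta<1$, expected rewards are taken to be non-negative, as in Equation (12) of Accabi et al. (2018). In all cases, therefore,

$$\mathbb E\, r_x(\mathsf{Oracle}(x))\ge\alpha\beta\, r^*_x. \tag{1}$$

**Definition 2 (Approximation pseudo-regret)** *The realized regret and the pseudo-regret are, respectively,*

$$R:=\sum_{t=1}^N\big(\alpha\beta\,r^*_\mu-r_\mu(S_t)\big),\qquad \mathcal R_N:=\mathbb E[R\mid\mu].$$

## 3. Gaussian Processes and Information Gain

We regard $\mu$ as a single GP whose kernel $k$ is block diagonal, with blocks $k_1,\dots,k_C$. For a list $A$ of arms, with repetitions allowed, let $K_A$ be its Gram matrix and $k_A(a)$ the vector of covariances between $a$ and its entries. Given noisy observations $y_A$, the posterior of $\mu(a)$ is Gaussian (Rasmussen and Williams, 2006), with mean and variance

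$$m_A(a)=k_A(a)^{\mathsf T}(K_A+\sigma^2I)^{-1}y_A,\qquad s_A^2(a)=k(a,a)-k_A(a)^{\mathsf T}(K_A+\sigma^2I)^{-1}k_A(a).$$

These formulas agree with those computed separately on each subset. They remain valid when arms are selected from past observations and independent randomness, because the selection probabilities cancel in Bayes' rule.

We use two elementary facts. First, $s_A^2(a)$ is the least mean squared error of a linear predictor of $\mu(a)$ from observations at the fixed list $A$. Hence it cannot increase when $A$ is enlarged, and it lies in $[0,1]$. Second, by the Schur complement formula, appending $a$ to $A$ gives

$$\det(I+\sigma^{-2}K_{(A,a)})=\det(I+\sigma^{-2}K_A)\,\big(1+\sigma^{-2}s_A^2(a)\big). \tag{2}$$

The *maximum information gain* of the $i$-th subset is

$$\gamma_{i,n}:=\max_{A\in\mathcal D_i^n}\tfrac12\log\det(I+\sigma^{-2}K_A).$$

It is non-decreasing in $n$ by Equation (2).

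## 4. The GCB Algorithm

Fix $\delta\in(0,1)$ and a positive non-decreasing sequence $\pi_n$ with $\sum_{n\ge1}1/\pi_n=1$. Put $\pi_0:=\pi_1$ and

$$b_{i,n}:=2\log\frac{CNM_i\pi_n}{\delta},\qquad B:=2\log\frac{CNM\pi_{NM}}{\delta}.$$

The monotonicity of $\pi_n$ is implicit in Accabi et al. (2018), who use it in their Equation (15). Appendix A.3 shows that their theorem fails if this convention, or the sign convention of Section 2, is dropped.

Let $m_t$ and $s_t$ be the posterior mean and standard deviation at the start of round $t$. Let $T_i(t-1)$ count the earlier observations in $\mathcal D_i$. GCB-UCB plays $S_t=\mathsf{Oracle}(u_t)$, where

$$u_t(a):=m_t(a)+\sqrt{b_{i,T_i(t-1)}}\;s_t(a),\qquad a\in\mathcal D_i.$$

GCB-TS plays $S_t=\mathsf{Oracle}(\theta_t)$, where $\theta_t(a)$ is drawn from $\mathcal N(m_t(a),s_t^2(a))$.

## 5. Finite-Time Regret Analysis

We state the results here and prove them in Appendices A.1 and A.2.

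**Theorem 1** *Under Assumptions 1 and 2, with an $(\alpha,\beta)$-approximation oracle, GCB-UCB satisfies, with probability at least $1-\delta$,*

$$\mathcal R_N\le\sqrt{\bar c\,NB\sum_{i=1}^C\gamma_{i,N}},\qquad \bar c:=\frac{8\Lambda^2}{\log(1+\sigma^{-2})}.$$

Theorem 1 of Accabi et al. (2018) states the bound $\sqrt{\bar c\,CNB\sum_i\gamma_{i,NM_i}}$, for the same algorithm and the same $\bar c$ and $B$. It follows because $C\ge1$ and $\gamma_{i,N}\le\gamma_{i,NM_i}$. When the information gains are polylogarithmic and $\pi_n=n(n+1)$, the rate improves from $\tilde{\mathcal O}(C\sqrt N)$ to $\tilde{\mathcal O}(\sqrt{CN})$, where $\tilde{\mathcal O}$ hides logarithmic factors.

The same proof applies if the expectation in Definition 2 is taken over the oracle alone. When $\beta=1$, it also bounds the realized regret $R$.

For GCB-TS, Theorem 2 of Accabi et al. (2018) claims, with probability at least $1-\delta$, that

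$$\mathcal R_N\le\sqrt{\frac{16(\alpha\beta+1)^2\Lambda^2}{\log(1+\sigma^{-2})}\;CN\log\Big(\frac{2CNM\pi_{NM}}{\delta}\Big)\sum_{i=1}^C\gamma_{i,NM_i}}. \tag{3}$$

An adaptation of an example of Takeno and Iwazaki (2026) refutes this claim.

**Theorem 2** *There is a problem with two independent arms and an exact oracle, and there are $\delta_N\in(0,1)$ with $\log(1/\delta_N)=\mathcal O(\log N)$, such that GCB-TS has $\mathcal R_N\ge N/4$ with probability greater than $\delta_N$. For $\delta=\delta_N$ and $\pi_n=n(n+1)$, the right-hand side of Equation (3) is $\mathcal O(\sqrt N\log N)$, so the claim fails for large $N$.*

## 6. Related Works

The only earlier argument we know for the GCB-UCB theorem itself is that of Accabi et al. (2018). It bounds the regret of a round by the largest posterior deviations over *all* arms. Its last display then identifies $\frac12\sum_t\max_{a\in\mathcal D_i}\log(1+\sigma^{-2}s_t^2(a))$ with an information gain. This step is invalid. If $\mathcal D_i$ consists of two independent unit-variance arms and one is never pulled, the sum is linear in $N$, while the information gain is $\mathcal O(\log N)$. Maximizing over the pulled arms removes this problem and also the sum over the subsets.

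The closest later work is by Nika et al. (2025), who allow changing arm sets and assume an $\ell_1$-Lipschitz reward and a deterministic oracle. They account for every pulled arm through an inequality based on Gaussian entropies and eigenvalues. Their bound thus involves the super-arm size and the largest eigenvalue of the covariance matrices of the selected super-arms. Sandberg et al. (2025) use that inequality to bound the Bayesian regret for additive rewards. Demirel and Tekin (2021) study probabilistically triggered arms with an exact oracle. These results do not contain Theorem 1, and our proof has no counterpart of the eigenvalue inequality.

Our ingredients have precedents. Step 1 below is the variance bound of Srinivas et al. (2010, Lemmas 5.3 and 5.4), which we reprove. Charging a round to one arm appears in the counting argument of Chen et al. (2013) and, for batches of GP queries, in Contal et al. (2013). Russo and Van Roy (2014) bound the Bayesian regret through the expected excess over a confidence bound. Mandl and Kekkonen (2026) apply Markov's inequality to the accumulated cost of failed confidence events. Our contribution is to combine these ideas into one inequality valid on every run, Equation (7), which yields the theorem with its stated constant.

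## 7. Conclusions

The GCB-UCB bound follows from one determinant, computed on one arm per round, and one Gaussian integral. This route also saves a factor $\sqrt C$. The corresponding claim for GCB-TS is false. It would be interesting to know whether inflating the sampling variance restores it for general approximation oracles.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Proof** Set

$$G:=\sqrt{\frac{2N\sum_i\gamma_{i,N}}{\log(1+\sigma^{-2})}},\qquad \lambda_a:=\sqrt{2\log\frac{CNM_i}{\delta}}\quad(a\in\mathcal D_i),$$

and let $\ell:=\min_a\lambda_a$ and $\lambda:=\max_a\lambda_a$. The bound to be proved is $2\Lambda G\sqrt B$. Since $1\le\pi_n\le\pi_{NM}$ for $n\le NM$, we have $\lambda_a^2\le b_{i,T_i(t-1)}\le B$ for $a\in\mathcal D_i$.

*Step 1: one arm per round.* Take any list $A=(a_1,\dots,a_n)$ with $n\le N$, and let $v_j:=s^2_{(a_1,\dots,a_{j-1})}(a_j)\in[0,1]$. By concavity of the logarithm, Equation (2), and the factorization of the determinant over the subsets,

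$$\log(1+\sigma^{-2})\sum_j v_j\le\sum_j\log(1+\sigma^{-2}v_j)=\log\det(I+\sigma^{-2}K_A)\le2\sum_i\gamma_{i,N}.$$

The Cauchy–Schwarz inequality gives $\sum_j\sqrt{v_j}\le G$.

Let $w_t:=\max_{a\in S_t}s_t(a)$, with $w_t:=0$ if $S_t$ is empty. Form $A$ by listing one maximizing arm from each nonempty round. The entries preceding that of round $t$ were all observed before round $t$, so its term $\sqrt{v_j}$ is at least $w_t$. Applying the bound to this list, and then to lists of length one, we obtain

$$\sum_{t=1}^N w_t\le G,\qquad s_t(a)\le\sqrt{k(a,a)}\le G\quad\text{for all }t,a. \tag{4}$$

*Step 2: an inequality for every run.* For $c\ge0$,

$$x\le x'+c\ \text{ on }S\quad\Longrightarrow\quad r_x(S)\le r_{x'}(S)+\Lambda c. \tag{5}$$

Indeed, replacing $x$ by $x'$ outside $S$ does not change $r_x(S)$. Assumptions 1 and 2 then give $r_x(S)\le r_{x'+c\mathbf 1}(S)\le r_{x'}(S)+\Lambda c$.

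Write $\mu(a)=m_t(a)+s_t(a)z_t(a)$, taking $z_t(a):=0$ when $s_t(a)=0$. With $(\cdot)_+$ denoting the positive part, define the excesses

$$X_t^{\pm}:=\sum_{a\in\mathcal D}\big(\pm z_t(a)-\lambda_a\big)_+,\qquad X:=\sum_{t=1}^N(X_t^++X_t^-)=\sum_{t,a}\big(|z_t(a)|-\lambda_a\big)_+.$$

The definition of $u_t$ and Equation (4) give

$$
\begin{aligned}
\mu(a)-u_t(a)&\le s_t(a)\big(z_t(a)-\lambda_a\big)\le GX_t^+ &&(a\in\mathcal D),\\
u_t(a)-\mu(a)&\le s_t(a)\big(\sqrt B-z_t(a)\big)\le w_t(\sqrt B+\lambda)+GX_t^- &&(a\in S_t).
\end{aligned}
$$

Applying Equation (5) to an optimal super-arm for $\mu$, and then to $S_t$, we get

$$r^*_\mu\le r^*_{u_t}+\Lambda GX_t^+,\qquad r_\mu(S_t)\ge r_{u_t}(S_t)-\Lambda w_t(\sqrt B+\lambda)-\Lambda GX_t^-. \tag{6}$$

We sum over the rounds, using $0\le\alpha\beta\le1$ and Equation (4):

$$R\le\sum_{t=1}^N\big(\alpha\beta\,r^*_{u_t}-r_{u_t}(S_t)\big)+\Lambda G\big(\sqrt B+\lambda+X\big). \tag{7}$$

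*Step 3: Markov's inequality.* Let $Z$ be standard normal, with density $\varphi$, and let $c>0$. Since $xe^{-cx}\le1/(ec)$,

$$\mathbb E(|Z|-c)_+=2e^{-c^2/2}\int_0^\infty xe^{-cx}\varphi(x)\,dx\le\frac{e^{-c^2/2}}{ec}.$$

Given the history before round $t$, each $z_t(a)$ is standard normal or zero. Moreover, $\sum_{t,a}e^{-\lambda_a^2/2}=\delta$. Hence $\mathbb EX\le\delta/(e\ell)$. By Markov's inequality, $\mathbb E[X\mid\mu]\le1/(e\ell)$ with probability at least $1-\delta$.

The oracle's randomness at round $t$ is independent of $(\mu,u_t)$. By Equation (1), the sum in Equation (7) therefore has non-positive expectation given $\mu$. Thus, with probability at least $1-\delta$,

$$\mathcal R_N\le\Lambda G\Big(\sqrt B+\lambda+\frac1{e\ell}\Big).$$

It remains to check the constant, namely that $\lambda+1/(e\ell)\le\sqrt B$. Suppose $NM\ge2$ and put $h:=2\log(NM)$. Both $h$ and $\ell^2$ are at least $2\log2>4/3$, and $\lambda^2\le\ell^2+h$. So

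$$\lambda^2+h\le\ell^2+2h\le\tfrac{27}{16}\ell^2h^2\le(e\ell h/2)^2.$$

Also, $NM/\pi_{NM}\le\sum_{n\ge1}1/\pi_n=1$, which gives $B\ge\lambda^2+h$. Consequently,

$$\sqrt B-\lambda\ge\sqrt{\lambda^2+h}-\lambda\ge\frac{h}{2\sqrt{\lambda^2+h}}\ge\frac1{e\ell}.$$

In the degenerate case $N=M=1$, the variable $X$ is a function of $\mu$ and vanishes with probability at least $1-e^{-\lambda^2/2}=1-\delta$. Equation (7) and $\lambda\le\sqrt B$ then give the bound directly. ■

For the variants mentioned in Section 5, only the conditioning in Step 3 changes. To average over the oracle alone, condition on $\mu$ and all the noises. When $\beta=1$, the sum in Equation (7) is almost surely non-positive, and Markov's inequality can be applied to $X$ itself.

### A.2 Proof of Theorem 2

**Proof** Take $C=1$, $\sigma=1$, and two orthonormal arms $a_1,a_2$ with the linear kernel. The super-arms are the two singletons, the reward is the observed payoff, and the oracle is exact. Thus $\alpha=\beta=\Lambda=1$, and $\mu(a_1),\mu(a_2)$ are independent standard normals.

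Put $L:=4\sqrt{\log(4N)}$. The event

$$E:=\{\mu(a_1)\in[L,L+1],\ \mu(a_2)\in[L+2,L+3]\}$$

has probability at least $p:=e^{-(L+3)^2}/(2\pi)$. Set $\delta_N:=p/8$, so that $\log(1/\delta_N)=\mathcal O(\log N)$.

Fix $\mu$ in $E$, and write $\theta_t(a_j)=m_t(a_j)+s_t(a_j)g_{t,j}$ with independent standard normals $g_{t,j}$. For $1\le n<N$, define

$$\Delta_n:=\frac{n\mu(a_1)+\sum_{t\le n}\varepsilon_t(a_1)}{n+1}+\frac{g_{n+1,1}}{\sqrt{n+1}}-g_{n+1,2}.$$

If $a_1$ is pulled in each of the first $n$ rounds, then $\Delta_n=\theta_{n+1}(a_1)-\theta_{n+1}(a_2)$. Given $\mu$ alone, $\Delta_n$ is Gaussian with mean at least $L/2$ and variance at most $2$. Hence

$$\mathbb P(\Delta_n\le0\mid\mu)\le e^{-L^2/16}=\frac1{4N}.$$

With conditional probability at least $1/2-1/4$, we have both $g_{1,1}>g_{1,2}$ and $\Delta_n>0$ for all $n$. GCB-TS then pulls $a_1$ in every round, so $R\ge N$. Since $R\ge0$ always, $\mathcal R_N\ge N/4$ on $E$, and $\mathbb P(E)>\delta_N$. The realized regret also satisfies $\mathbb P(R\ge N)\ge p/4>\delta_N$.

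Finally, $\gamma_{1,2N}\le\log(1+2N)$, so the right-hand side of Equation (3) is $\mathcal O(\sqrt N\log N)$. ■

### A.3 The Two Implicit Conventions

Both examples use the arms and super-arms of Appendix A.2, with $\delta$ fixed.

*Sign of the rewards.* Let the reward be identically $-1$, and take $\alpha=1$, $\beta=1/2$ and $\pi_n=n(n+1)$. Every policy has $\mathcal R_N=N/2$, while the bound of Accabi et al. (2018) is $\mathcal O(\sqrt N\log N)$.

*Monotonicity of $\pi_n$.* Keep the reward and the oracle of Appendix A.2, and let $N$ be even. Set $\pi_n=P>4N$ for $n<2N$ and $\pi_{2N}=2$, and choose the later terms so that the reciprocals sum to one. The bound is $\mathcal O(\sqrt N\log N)$ and does not depend on $P$. For fixed $\mu$ and noises, once $P$ is large enough, GCB-UCB always selects an arm with the fewest pulls. By bounded convergence, $\mathcal R_N\to N|\mu(a_1)-\mu(a_2)|/2$ as $P\to\infty$. The theorem therefore fails when $N$, and then $P$, are taken large.
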